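\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nosort]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bydef}{\overset{\text{def}}{=}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mA}{\bs{A}}\newcommand{\mB}{\bs{B}}\newcommand{\mE}{\bs{E}}
\newcommand{\mI}{\bs{I}}\newcommand{\mJ}{\bs{J}}\newcommand{\mM}{\bs{M}}
\newcommand{\mQ}{\bs{Q}}\newcommand{\mT}{\bs{T}}\newcommand{\mV}{\bs{V}}
\newcommand{\mW}{\bs{W}}\newcommand{\mX}{\bs{X}}\newcommand{\mP}{\bs{P}}
\newcommand{\mPi}{\bs{\Pi}}
\newcommand{\va}{\bs{a}}\newcommand{\vb}{\bs{b}}\newcommand{\ve}{\bs{e}}
\newcommand{\vh}{\bs{h}}\newcommand{\vu}{\bs{u}}\newcommand{\vv}{\bs{v}}
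\newcommand{\vx}{\bs{x}}\newcommand{\vy}{\bs{y}}\newcommand{\vz}{\bs{z}}
\newcommand{\veta}{\bs{\eta}}\newcommand{\tva}{\widetilde{\bs{a}}}
\newcommand{\grk}{\gamma_{\mathrm{RKA}}}

\title{Kaczmarz Algorithm with Nonadaptive Row Orderings: A Sharp Limit on the Average Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound how much the Kaczmarz algorithm can gain from a good ordering of its rows. The mean squared error of the randomized Kaczmarz algorithm (RKA) is known exactly, but this does not tell us whether a designed ordering could be much faster. We take any ill-conditioned matrix, rescale its smallest singular value, and allow any sequence of rows that does not depend on the scaling. First, we show that outside a set of scalings of measure $\delta$, the worst-case error decays at a rate at most $O(\log(4/\delta))$ times the Strohmer--Vershynin rate of the original matrix. A similar bound holds after a small random perturbation of the rows. Then we show that the speedup over RKA, averaged logarithmically over the scaling, is at most $2+o(1)$ as the range of scalings widens and the smallest singular value tends to zero. These bounds are uniform in the number of iterations. For arbitrary relaxation schedules we prove a sharp integral constraint, and we show that successive over-relaxation can beat the order of Young's rate only for exceptional scalings. Finally, exactly solvable examples show that the constant $2$ cannot be lowered and that exceptional scalings do occur.
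\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} estimates a signal $\vx\in\R^n$ from linear measurements
\begin{equation}\label{eq:model}
\vy=\mA\vx+\veta,
\end{equation}
where $\mA\in\R^{m\times n}$ has full column rank and $\veta$ is a noise vector. Each iteration selects one equation and projects the current estimate onto its solution set. The user must decide in which order to visit the equations, and in tomography this decision has a large effect on the running time \cite{hermanmeyer}.

Strohmer and Vershynin \cite{sv} analyzed the \emph{randomized} Kaczmarz algorithm (RKA), which draws the rows independently. For unit-norm rows, uniform sampling and $\veta=\bs 0$, they bounded the mean squared error (MSE) by
\begin{equation}\label{eq:sv}
\E\norm{\vx^{(k)}-\vx}^2\le(1-\lambda)^k\norm{\vx^{(0)}-\vx}^2,
\end{equation}
where $\lambda=\sigma_{\min}^2(\mA)/m$. Needell \cite{needell} extended the bound to noisy data. Agaskar, Wang and Lu then replaced the bounds by exact formulas, both for consistent \cite{awl} and for inconsistent systems \cite{wal}.

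These results describe random sampling, but they leave the original question open: \emph{how much better could another ordering be?} For cyclic orderings there are convergence guarantees \cite{oswaldzhou,yu}, and there are particular matrices on which a cyclic ordering is very slow \cite{sunye}. For RKA, the recursion for the mean error shows that the MSE can be as large as $(1-\lambda)^{2k}\norm{\vx^{(0)}-\vx}^2$ \cite{wal,steinerberger}. That argument averages over independent draws and says nothing about any one sequence of rows. In fact, no such bound can hold for all sequences and all matrices. We will exhibit arbitrarily ill-conditioned systems that one sweep solves exactly.

In this paper, we show that these fast cases are narrow resonances, and we find the speed limit that holds apart from them. To describe the results in their simplest form, suppose that the rows have unit norm and that $\theta=\sigma^2_{\min}(\mA)\le1/2$. Let $\mA_c$ be obtained from $\mA$ by multiplying its smallest singular value by $\sqrt c$. Fix \emph{any} sequence of $k$ row indices that uses all rows equally often. It may be optimized for $\mA$, but it is \emph{nonadaptive}: it depends neither on $c$ nor on the residuals. Let $\mPi_k(c)$ be the corresponding product of projections for $\mA_c$, and put $\gamma(c)=-k^{-1}\log\norm{\mPi_k(c)}^2$. We prove in Section~\ref{sec:main} that
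\begin{equation}\label{eq:intro1}
\gamma(c)\le 88\,\lambda\log(4/\delta)
\end{equation}
for all $c\in(0,1]$ outside a set of measure $\delta$. If $\grk(c)$ denotes the exact decay rate of the MSE of RKA on $\mA_c$, we also prove, for $0<\epsilon<1$, that
\begin{equation}\label{eq:intro2}
\frac1{\log\frac1\epsilon}\int_\epsilon^1\frac{\gamma(c)}{\grk(c)}\,\frac{dc}c
\le\frac{1+\theta}{1-\theta}\Bigl(2+\frac{20}{\log\frac1\epsilon}\Bigr).
\end{equation}
The constant $2$ is the best possible. In this averaged sense, the price of sampling the rows at random is a factor of two. Neither bound deteriorates with $k$, $m$ or $n$, and both extend to unequal row frequencies.

In Section~\ref{sec:smooth} we replace the family $\mA_c$ by a small random perturbation of all the rows. Section~\ref{sec:relax} treats over-relaxation. There we obtain a sharp integral constraint for all relaxation schedules. We also show that, apart from exceptional scalings, successive over-relaxation (SOR) on an ill-conditioned positive definite matrix cannot beat the order of the rate that Young \cite{young} found for consistently ordered matrices. Section~\ref{sec:examples} contains the examples that establish sharpness.

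The key step is to let $c$ be complex. The error then involves a rational function of $c$ whose growth is controlled by $k\lambda$, although its degree can be as large as $k$. Several ingredients have precedents. Herman \cite{mherman} bounded matrix products from below by subharmonicity in a parameter, and the inequalities of Sutter, Berta and Tomamichel \cite{sbt} do so by averaging over complex powers. Arjevani and Shamir \cite{as} derived worst-case bounds for oblivious methods from polynomial dependence on a parameter, using specially constructed problems. Our family passes through the given matrix. The integral constraints are modeled on those of Bode \cite{bode}, and pairing the values of a function at $c$ and $-c$ is a classical device for entire functions \cite{boas}.

\section{Performance Analysis of Arbitrary Orderings}\label{sec:main}

\subsection{Overview and Notation}

Let $m\ge n\ge2$, let $\va_i\ne\bs 0$ be the $i$th row of $\mA$, and put $\tva_i=\va_i/\norm{\va_i}$. A \emph{schedule} consists of row indices $i_1,\dots,i_k$ and relaxation parameters $\omega_1,\dots,\omega_k\in[0,2]$. The update is
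\[
\vx^{(t)}=\vx^{(t-1)}+\omega_t\,\frac{y_{i_t}-\va_{i_t}^T\vx^{(t-1)}}{\norm{\va_{i_t}}^2}\,\va_{i_t}.
\]
A schedule with all $\omega_t=1$ is called an \emph{ordering}. The error $\vz^{(k)}=\vx^{(k)}-\vx$ equals $\mPi_k\vz^{(0)}$ plus a noise term that does not depend on $\vz^{(0)}$, where
\[
\mPi_k\bydef(\mI-\omega_k\tva_{i_k}\tva_{i_k}^T)\cdots(\mI-\omega_1\tva_{i_1}\tva_{i_1}^T).
\]
Comparing the initial errors $\pm\vz^{(0)}$ shows that, for every $\veta$, some unit initial error gives $\norm{\vz^{(k)}}\ge\norm{\mPi_k}$. Lower bounds on the operator norm $\norm{\mPi_k}$ therefore apply to consistent and inconsistent systems alike.

Let $p_i$ be the fraction of the $k$ steps that use row $i$. We assume that $p_{\min}=\min_ip_i>0$, and we define
\[
\mM\bydef\sum_ip_i\,\tva_i\tva_i^T,
\]
with eigenvalues $\lambda=\lambda_1\le\dots\le\lambda_n$. The bound \eqref{eq:sv} holds with this $\lambda$ for RKA with sampling probabilities $p_i$.

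It costs nothing to rescale several directions at once. Let $\mV\in\R^{n\times d}$ have orthonormal columns, with $1\le d<n$. Split each row as $\va_i=\vb_i+\vh_i$, where $\vh_i=\mV\mV^T\va_i$, and assume that every $\vb_i\neq\bs 0$. For $c>0$, let $\mA_c$ have rows $\vb_i+\sqrt c\,\vh_i$, and let $\mPi_k(c)$ be obtained by running the same schedule on $\mA_c$. Writing $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, we measure progress by
\[
D_k(c)\bydef-2\sum_{j=1}^d\log\sigma_j(\mPi_k(c))\in[0,\infty].
\]
For $d=1$ this is $-\log\norm{\mPi_k(c)}^2$. When all $\omega_t<2$, we compare it with
\[
S_k(c)\bydef\sum_{t=1}^kw_t\log(1+c\,\tau_{i_t}),
\]
where $\tau_i$ and $w_t$ are defined in Table~\ref{tb:var}. The function $S_k$ does not depend on the order of the steps. It is positive, increasing and concave for $c>0$, and $S_k(0)=0$.

\begin{table}
\renewcommand{\arraystretch}{1.7}
\centering
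\begin{tabular}{l|l||l|l}
Symbol & Definition & Symbol & Definition\\ \hline
$\vh_i$ & $\mV\mV^T\va_i$ & $\vb_i$ & $\va_i-\vh_i$\\
$\tau_i$ & $\norm{\vh_i}^2/\norm{\vb_i}^2$ & $w_t$ & $\max\{1,\frac{\omega_t}{2-\omega_t}\}$\\
$\mM$ & $\sum_ip_i\tva_i\tva_i^T$ & $\lambda$ & $\lambda_{\min}(\mM)$
\end{tabular}
\caption{Notation used throughout the paper.}
\label{tb:var}
\end{table}

\subsection{Analysis Using a Complex Scaling}

For $s\in\mathbb C$, put $\va_i(s)=\vb_i+s\vh_i$ and
\[
\mE_i(s)\bydef\frac{\va_i(s)\va_i(s)^T}{\va_i(s)^T\va_i(s)},\qquad
\mT_t(s)\bydef\mI-\omega_t\mE_{i_t}(s).
\]
The transposes carry no complex conjugation, so these matrices are rational in $s$. Their denominators are proportional to $1+s^2\tau_i$.

We first bound a single step, away from its poles, and drop the subscripts. The matrix $\mE$ is an idempotent of rank one, with norm
\[
N=\frac{1+|s|^2\tau}{|1+s^2\tau|}.
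\]
It is therefore unitarily similar to $\left(\begin{smallmatrix}1&\xi\\0&0\end{smallmatrix}\right)\oplus\bs 0$, where
\[
\xi=\sqrt{N^2-1}=\frac{2\sqrt\tau\,|\operatorname{Im}s|}{|1+s^2\tau|}.
\]
In the same basis, $\mT=\left(\begin{smallmatrix}1-\omega&-\omega\xi\\0&1\end{smallmatrix}\right)\oplus\mI$. The formula for the norm of a $2\times2$ matrix gives
\begin{equation}\label{eq:Tnorm}
\norm{\mT}=\tfrac12\sqrt{(2-\omega)^2+\omega^2\xi^2}+\tfrac\omega2\sqrt{1+\xi^2}\ \ge1 .
\end{equation}
The $2\times2$ block has determinant $1-\omega\in[-1,1]$, so all other singular values of $\mT$ are at most $1$.

We need two consequences of \eqref{eq:Tnorm}. If $\omega<2$, put $q=\omega/(2-\omega)$. Concavity of the square root and Bernoulli's inequality give
\begin{equation}\label{eq:T1}
\begin{aligned}
\norm{\mT}&=\frac{\sqrt{1+q^2\xi^2}+q\sqrt{1+\xi^2}}{1+q}\\
&\le\sqrt{1+q\xi^2}\le N^{w}.
\end{aligned}
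\end{equation}
For any $\omega\in[0,2]$, we also have $\norm{\mT}\le1-\frac\omega2+\frac\omega2(N+\xi)$. With $\ii$ the imaginary unit, this implies
\begin{equation}\label{eq:T2}
\norm{\mT}\le N+\xi=\left|\frac{1-\ii s\sqrt\tau}{1+\ii s\sqrt\tau}\right|
\quad\text{if }\operatorname{Im}s\ge0 .
\end{equation}

Now consider the whole schedule, through the rational function
\[
f(s)\bydef\det\bigl(\mV^T\mT_k(s)\cdots\mT_1(s)\mV\bigr).
\]
The product of the $d$ largest singular values of a matrix bounds any such determinant, and it is submultiplicative. Hence
\begin{gather}
|f(s)|\le\prod_{t=1}^k\norm{\mT_t(s)},\label{eq:fupper}\\
D_k(c)\le-2\log|f(\sqrt c)|\qquad(c>0).\label{eq:Df}
\end{gather}
Since $\mT_t(0)\mV=\mV$, we have $f(0)=1$. Moreover, $f$ is even. Indeed, the reflection $\mJ=\mI-2\mV\mV^T$ satisfies $\mT_t(-s)=\mJ\mT_t(s)\mJ$ and $\mJ\mV=-\mV$.

\begin{remark}
The point $s=0$ corresponds to an inconsistent system. Let $\mV=\vv$ be a single vector, and write the noiseless error as $s\vu+\beta\vv$ with $\vu\perp\vv$. As $s\to0$, the coordinate $\beta$ freezes, and $\vu$ follows the Kaczmarz iteration for $\vb_i^T\vu=-\beta\,\va_i^T\vv$. The slow component of the error thus plays the role of the fixed noise vector in \cite{wal}.
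\end{remark}

These facts lead to the following proposition, which splits the progress of any schedule into a regular part and a sum of resonances of bounded total strength.

\begin{proposition}\label{prop:key}
For every schedule with all $\omega_t<2$, there are finitely many numbers $\nu_j,r_j>0$ such that, for all $c>0$,
\begin{equation}\label{eq:res}
D_k(c)\le4S_k(c)-2\sum_j\nu_j\log|1-c^2r_j^2|,
\end{equation}
and
\begin{equation}\label{eq:budget}
\sum_j\nu_j\log(1+r_j^2)\le4S_k(1).
\end{equation}
\end{proposition}

\begin{IEEEproof}
By \eqref{eq:fupper} and $\norm{\mT}\le1+2N$, the rational function $f(s)\prod_t(1+s^2\tau_{i_t})$ is locally bounded. It is also even, so it equals $g(s^2)$ for a polynomial $g$ with $g(0)=1$. For $c\in\mathbb C$, define
\[
u(c)\bydef\log|g(c)|+\sum_t(w_t-1)\log|1+c\tau_{i_t}|.
\]
Because $w_t\ge1$, we can write $u(c)=\sum_j\nu_j\log|1-c/\zeta_j|$ with $\nu_j>0$ and $\zeta_j\ne0$. Put $r_j=1/|\zeta_j|$. From \eqref{eq:T1} and \eqref{eq:fupper} we get
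\begin{equation}\label{eq:growth}
u(c)\le S_k(|c|)\qquad(c\in\mathbb C).
\end{equation}

For $c>0$, we have $\log|f(\sqrt c)|=u(c)-S_k(c)$ and
\[
\begin{aligned}
u(c)+u(-c)&=\sum_j\nu_j\log|1-c^2/\zeta_j^2|\\
&\ge\sum_j\nu_j\log|1-c^2r_j^2|.
\end{aligned}
\]
Combining these with $u(-c)\le S_k(c)$ and \eqref{eq:Df} proves \eqref{eq:res}.

Next, average \eqref{eq:growth} over the circle $|c|=R$. Jensen's formula and the properties of $S_k$ give
\[
\sum_j\nu_j\log^+(Rr_j)\le S_k(R)\le\max\{R,1\}\,S_k(1).
\]
We integrate this over $R>0$ against $4R(1+R^2)^{-2}\,dR$. By parts, the integral of $\log^+(Rr)$ is $\log(1+r^2)$. The integral of $\max\{R,1\}$ is $2+\pi/2<4$. This proves \eqref{eq:budget}.
\end{IEEEproof}

\subsection{The Speed Limit}

Each resonance in \eqref{eq:res} has only a logarithmic peak, at $c=1/r_j$, and it becomes negative for $c>\sqrt2/r_j$. These two features give the two parts of our main theorem.

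\begin{theorem}\label{thm:main}
Let $\mA$ and $\mV$ be as above, and fix any schedule with all $\omega_t<2$.

(a) We have
\begin{equation}\label{eq:expmoment}
\int_0^1\exp\Bigl(\frac{D_k(c)-4S_k(c)}{40\,S_k(1)}\Bigr)\,dc\le4 .
\end{equation}
Consequently, for $0<\delta<1$ and all $c\in(0,1]$ outside a set of Lebesgue measure at most $\delta$,
\begin{equation}\label{eq:tail}
D_k(c)\le44\,S_k(1)\log(4/\delta).
\end{equation}

(b) For every $0<\epsilon<1$,
\begin{equation}\label{eq:sumrule}
\int_\epsilon^1\bigl(D_k(c)-4S_k(c)\bigr)\frac{dc}{c^2}\le40\,S_k(1).
\end{equation}
\end{theorem}

\begin{IEEEproof}
(a) For $r>0$, put $\ell_r=\log(1+r^2)$ and $\phi_r(c)=\log^+(1/|1-c^2r^2|)$. We claim that
\begin{equation}\label{eq:single}
\int_0^1\exp\bigl(\phi_r(c)/(5\ell_r)\bigr)\,dc\le4 .
\end{equation}
If $r^2\le1/2$, then $\phi_r(c)\le-\log(1-r^2)\le2\ell_r$, and the claim follows. If $r^2>1/2$, then $5\ell_r>2$ and $|1-c^2r^2|\ge|c-1/r|/\sqrt2$. The last quantity is at most $1$ for $c\in[0,1]$. The integrand is thus at most $2^{1/4}|c-1/r|^{-1/2}$, whose integral is at most $2^{7/4}<4$.

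By \eqref{eq:res}, the exponent in \eqref{eq:expmoment} is at most
\[
\sum_j\frac{\nu_j\ell_{r_j}}{4S_k(1)}\cdot\frac{\phi_{r_j}(c)}{5\ell_{r_j}}.
\]
The first factors sum to at most $1$, by \eqref{eq:budget}. Convexity of the exponential and \eqref{eq:single} now give \eqref{eq:expmoment}. By Markov's inequality, $D_k(c)\le4S_k(c)+40S_k(1)\log(4/\delta)$ outside a set of measure $\delta$. This implies \eqref{eq:tail}.

(b) Define the continuous function
\[
K(x)\bydef(1+x)\log(1+x)+(1-x)\log|1-x|,\quad x\ge0 .
\]
For $x\le1$, its Taylor series $\sum_{j\ge1}x^{2j}/(j(2j-1))$ shows that $0\le K(x)\le2x^2\log2\le2\log(1+x^2)$. For $x>1$,
\[
K(x)=2\log(1+x)+(x-1)\log\Bigl(1+\frac2{x-1}\Bigr)
\]
lies between $0$ and $\log(1+x^2)+\log2+2$. In both cases, $0\le K(x)\le5\log(1+x^2)$.

The derivative of $K(x)/x$ is $-x^{-2}\log|1-x^2|$. Hence
\[
-\int_\epsilon^1\log|1-c^2r^2|\,\frac{dc}{c^2}=K(r)-\frac{K(\epsilon r)}\epsilon\le5\log(1+r^2).
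\]
Integrating \eqref{eq:res} and applying \eqref{eq:budget} completes the proof.
\end{IEEEproof}

\begin{remark}
The theorem applies to every realization of a random schedule that is independent of $c$, such as random reshuffling. If the best of $L$ candidate schedules is selected after $c$ is revealed, a union bound gives \eqref{eq:tail} with $\log(4L/\delta)$ in place of $\log(4/\delta)$.
\end{remark}

\subsection{Comparison with the Randomized Algorithm}

We now take $\mV$ to span the slowest directions of $\mM$.

\begin{corollary}\label{cor:sv}
Let $\mA$ have unit-norm rows, fix any ordering, and let the columns of $\mV$ be eigenvectors of $\mM$ for $\lambda_1,\dots,\lambda_d$. Suppose that $\norm{\mV^T\va_i}^2\le1/2$ for all $i$, which holds whenever $\lambda_d\le p_{\min}/2$. Then, for $0<\delta<1$ and all $c\in(0,1]$ outside a set of measure at most $\delta$,
\[
D_k(c)\le88\,k\,(\lambda_1+\dots+\lambda_d)\log(4/\delta).
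\]
\end{corollary}

\begin{IEEEproof}
From $p_i\va_i\va_i^T\preceq\mM$ we get $p_i\norm{\mV^T\va_i}^2\le\lambda_d$, which justifies the sufficient condition. Under the hypothesis, $\tau_i\le2\norm{\mV^T\va_i}^2$, and so $S_k(1)\le2k(\lambda_1+\dots+\lambda_d)$. Now apply \eqref{eq:tail}.
\end{IEEEproof}

The case $d=1$ gives \eqref{eq:intro1}. For general $d$, the inequality of arithmetic and geometric means gives
\[
\norm{\mPi_k(c)}_F^2\ge d\,\exp\bigl(-88\,k\lambda_d\log(4/\delta)\bigr)
\]
for the same values of $c$. The left-hand side is the noiseless MSE for an initial error with identity covariance.

To obtain the sharp constant, we need a better guarantee for RKA than \eqref{eq:sv}. Put $\mP_i^\perp=\mI-\tva_i\tva_i^T$. The exact decay rate of the MSE is $\grk=-\log\lambda_{\max}(\mQ)$, where $\mQ=\sum_ip_i\mP_i^\perp\otimes\mP_i^\perp$ is the lifted matrix of \cite{awl,wal}. Equivalently, $\grk=-\lim_kk^{-1}\log\E\norm{\mPi_k}^2$ for independent draws.

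We bound this rate with a quadratic form built from $\mM^{-1}$, as in analyses of stochastic gradient descent \cite{jain}. Let $\mX=\mM^{-1}+p_{\min}^{-1}\mI$. Since $\tva_i^T\mM^{-1}\tva_i\le1/p_i$, we have $\tva_i^T\mX\tva_i\le2/p_{\min}$. Therefore
\[
\begin{aligned}
\sum_ip_i\mP_i^\perp\mX\mP_i^\perp
&=\mX-2\mM\mX+\sum_ip_i(\tva_i^T\mX\tva_i)\tva_i\tva_i^T\\
&\preceq\mX-2\mI\preceq\bigl(1-2/\norm{\mX}\bigr)\mX .
\end{aligned}
\]
Iterating this inequality yields
\begin{equation}\label{eq:rka}
\grk\ge\frac2{\norm{\mX}}=\frac{2\lambda}{1+\lambda/p_{\min}}.
\end{equation}

\begin{theorem}\label{thm:two}
Let $\mA$ have unit-norm rows, and fix any ordering with $\theta\bydef\lambda/p_{\min}<1$. Let $\mV=\vv$ be a unit eigenvector of $\mM$ for $\lambda$. Put $\gamma(c)=D_k(c)/k$, and let $\grk(c)$ be the rate of RKA on $\mA_c$ with sampling probabilities $p_i$. Then, for every $0<\epsilon<1$,
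\[
\frac1{\log\frac1\epsilon}\int_\epsilon^1\frac{\gamma(c)}{\grk(c)}\,\frac{dc}c
\le\frac{1+\theta}{1-\theta}\Bigl(2+\frac{20}{\log\frac1\epsilon}\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
We have $(\va_i^T\vv)^2\le\theta$ for all $i$. Thus $\tau_i\le(\va_i^T\vv)^2/(1-\theta)$ and $S_k(c)\le ck\lambda/(1-\theta)$. By \eqref{eq:sumrule},
\begin{equation}\label{eq:gammaint}
\int_\epsilon^1\gamma(c)\,\frac{dc}{c^2}\le\frac{\lambda}{1-\theta}\Bigl(4\log\frac1\epsilon+40\Bigr).
\end{equation}
For $c\le1$, the rows of $\mA_c$ are $\mW\va_i$, with $\mW=\mI+(\sqrt c-1)\vv\vv^T$, and they have norm at most $1$. The matrix $\mM_c$ associated with $\mA_c$ therefore satisfies $\mM_c\succeq\mW\mM\mW\succeq c\lambda\mI$. The right-hand side of \eqref{eq:rka} increases with $\lambda$, so $\grk(c)\ge2c\lambda/(1+\theta)$. Together with \eqref{eq:gammaint}, this proves the theorem.
\end{IEEEproof}

\section{Average over the Matrix}\label{sec:smooth}

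So far the uncertainty in the matrix has been confined to one parameter. We now perturb all the rows independently, in the spirit of smoothed analysis \cite{st}. The curves $c\mapsto\mA_c$ fill the space of matrices, so we can apply Theorem~\ref{thm:main} on each curve and integrate.

\begin{theorem}\label{thm:smooth}
Fix any $m\times n$ matrix $\widehat\mA$ with unit-norm rows, any ordering, and $0<\epsilon\le1/2$, $0<\delta<1$. Draw the rows of $\mA$ independently and uniformly from the balls of radius $\epsilon$ around the rows of $\widehat\mA$. Let $\vv$ be a unit vector minimizing $\sum_ip_i(\va_i^T\vv)^2$. With probability at least $1-\delta$,
\[
-\log\norm{\mPi_k}^2\le C\log\Bigl(\frac{mn}{\epsilon\delta}\Bigr)\sum_{t=1}^k\log\frac1{1-(\tva_{i_t}^T\vv)^2},
\]
where $C$ is an absolute constant. The sum is at most $18k\lambda$ whenever $\max_i(\tva_i^T\vv)^2\le1/2$, and in particular whenever $\lambda\le p_{\min}/18$. Here $\mPi_k$ and $\lambda$ refer to the perturbed matrix $\mA$.
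\end{theorem}

\begin{IEEEproof}
All row norms lie in $[1/2,3/2]$, so
\[
\sum_ip_i(\tva_i^T\vv)^2\le4\lambda_{\min}\Bigl(\sum_ip_i\va_i\va_i^T\Bigr)\le9\lambda .
\]
Since $-\log(1-x)\le2x$ on $[0,1/2]$, this proves the assertions about the sum.

Denote the sum by $S(\mA)$. It is defined for almost every $\mA\in\R^{m\times n}$, and it equals $S_k(1)$ for $\mV=\vv$. For $0<\delta'<1$, call $\mA$ \emph{bad} if
\[
-\log\norm{\mPi_k}^2>88\,S(\mA)\log(4/\delta').
\]
We use the singular value decomposition of $\operatorname{diag}(\sqrt{p_i})\mA$ as coordinates. Fix its singular vectors and its singular values $\sigma_1>\dots>\sigma_{n-1}$, and write $\mA(x)$ for the matrix with last singular value $x\in(0,\sigma_{n-1}]$. Lebesgue measure on matrices induces on this curve a density proportional to
\[
\psi(x)=x^{m-n}\prod_{j<n}(\sigma_j^2-x^2);
\]
see \cite{edelman}. The vectors $\vv$ and $\vb_i$ are constant along the curve, and all $\vb_i\neq\bs 0$ on almost every curve. In the notation of Section~\ref{sec:main}, $\mA(\sqrt c\,x)=\mA(x)_c$.

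Put $h=\epsilon/(mn)\le1/8$ and $x_l=(1-h)^l\sigma_{n-1}$, and let $J_l=(x_{l+1},x_l]$ for $l\ge0$. Apply \eqref{eq:tail} to $\mA(x_l)$. A point $x=\sqrt c\,x_l$ of $J_l$ has $c\ge1/2$, so that $S_k(c)\ge S_k(1)/2$ and $dx\le x_l\,dc$. The bad points of $J_l$ thus have total length at most $\delta'x_l\le2(\delta'/h)|J_{l+1}|$.

For $x\in J_l$ and $x'\in J_{l+1}$, we have $(1-h)^2\le x'/x\le1$. This has two consequences. First, $\psi(x)\le(1-h)^{-2m}\psi(x')\le e\,\psi(x')$. Hence the $\psi$-measure of the bad part of $J_l$ is at most $2e\delta'/h$ times the $\psi$-measure of $J_{l+1}$. Second, let $\mathcal B_\epsilon$ be the set of matrices whose rows lie within $\epsilon$ of those of $\widehat\mA$. If $\mA(x)\in\mathcal B_\epsilon$, then each row moves by at most $2h\cdot\frac32$ in passing to $\mA(x')$, and so $\mA(x')\in\mathcal B_{\epsilon+3h}$.

We sum over the intervals $J_l$ on which the curve meets $\mathcal B_\epsilon$, and then integrate over the curves. This gives
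\[
\Pr\{\mA\text{ is bad}\}\le\frac{2e\delta'}h\cdot\frac{\operatorname{vol}\mathcal B_{\epsilon+3h}}{\operatorname{vol}\mathcal B_\epsilon}\le\frac{2e^4\delta'}h,
\]
because the ratio of volumes is $(1+3/(mn))^{mn}$. Choosing $\delta'=\delta h/(2e^4)$ proves the theorem.
\end{IEEEproof}

\begin{remark}
When $\lambda\le p_{\min}/18$, a perturbation of polynomially small size therefore limits the advantage of any prescribed ordering over RKA to a logarithmic factor, with high probability.
\end{remark}

\section{Over-Relaxation}\label{sec:relax}

The weights $w_t$ in Theorem~\ref{thm:main} diverge as $\omega_t\to2$. Some growth is unavoidable, since optimally relaxed SOR gains a square root of the condition number on consistently ordered matrices \cite{young}. The bound \eqref{eq:T2} gives a second constraint, which does not involve the relaxation parameters.

\begin{theorem}\label{thm:bode}
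Let $\mA$ and $\mV$ be as in Section~\ref{sec:main}. For every schedule with $\omega_t\in[0,2]$,
\begin{equation}\label{eq:bode}
\int_0^\infty D_k(s^2)\,\frac{ds}{s^2}\le2\pi\sum_{t=1}^k\sqrt{\tau_{i_t}} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:T2} and \eqref{eq:fupper}, the rational function
\[
F(s)=f(s)\prod_{t=1}^k\frac{1+\ii s\sqrt{\tau_{i_t}}}{1-\ii s\sqrt{\tau_{i_t}}}
\]
is bounded by $1$ in the upper half-plane, and so it is analytic there. On the real axis, $|F|=|f|\le1$. The Poisson inequality for bounded analytic functions \cite{garnett} states that
\[
\log|F(\ii y)|\le\frac y\pi\int_{-\infty}^\infty\frac{\log|F(s)|}{s^2+y^2}\,ds\qquad(y>0).
\]
Since $f$ is even and $f(0)=1$, the left-hand side equals $-2y\sum_t\sqrt{\tau_{i_t}}+O(y^2)$. Divide by $-y$ and let $y\downarrow0$. By monotone convergence,
\[
\int_0^\infty-2\log|f(s)|\,\frac{ds}{s^2}\le2\pi\sum_t\sqrt{\tau_{i_t}},
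\]
and \eqref{eq:Df} finishes the proof.
\end{IEEEproof}

For $\mA$, $\vv$ and $\theta$ as in Theorem~\ref{thm:two}, the Cauchy--Schwarz inequality turns \eqref{eq:bode} into
\[
\int_0^1\frac{D_k(c)/k}{\sqrt{c\lambda}}\,\frac{dc}c\le\frac{4\pi}{\sqrt{1-\theta}} .
\]
A fixed schedule can thus sustain the accelerated rate $\sqrt{c\lambda}$ only on a set of scalings of bounded logarithmic measure.

For a constant relaxation parameter, we can combine Theorem~\ref{thm:main} with Kahan's bound \cite{kahan}, which states that the spectral radius of the SOR iteration matrix is at least $|1-\omega|$.

\begin{corollary}\label{cor:sor}
Let $\mB$ be any symmetric positive definite matrix with unit diagonal and smallest eigenvalue $\mu\le1/2$. Let $\vv$ be a corresponding unit eigenvector, and put $\mB_c=\mB-(1-c)\mu\vv\vv^T$. Fix $\omega\in(0,2)$, and let $\rho(c)$ be the spectral radius of the SOR iteration matrix of $\mB_c$. Then, for $0<\delta<1$ and all $c\in(0,1]$ outside a set of measure at most $\delta$,
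\[
-\log\rho(c)\le44\,\mu\log(4/\delta)+10\sqrt{\mu\log(4/\delta)} .
\]
The second term can be omitted if $\omega\le1$.
\end{corollary}

\begin{IEEEproof}
The matrix $\mA=\mB^{1/2}$ has unit-norm rows, and $\mA_c\mA_c^T=\mB_c$ for $\mV=\vv$. Multiplying the SOR error by $\mA_c^T$ turns each coordinate update into a relaxed Kaczmarz step for $\mA_c$. For the cyclic schedule, Gelfand's formula then gives $D_{ln}(c)/l\to-2\log\rho(c)$ as $l\to\infty$, while $S_{ln}=lS_n$. By Fatou's lemma, \eqref{eq:expmoment} passes to the limit, and so does its consequence \eqref{eq:tail}.

Since $\sum_i(\va_i^T\vv)^2=\mu\le1/2$, we have $S_n(1)\le2w\mu$. With $L=\log(4/\delta)$, it follows that $-\log\rho(c)\le44w\mu L$ outside a set of measure $\delta$. This settles the case $w=1$. If $w>1$, Kahan's bound gives $-\log\rho(c)\le\log\frac{w+1}{w-1}\le\frac2{w-1}$. Hence
\[
-\log\rho(c)\le44\mu L+\min\Bigl\{44\mu L(w-1),\frac2{w-1}\Bigr\},
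\]
and the minimum is at most $\sqrt{88\mu L}$.
\end{IEEEproof}

\begin{remark}
For consistently ordered $\mB$ and $\mu\to0$, Young's theory \cite{young} gives $-\log\rho\sim2\mu$ at $\omega=1$ and $-\log\rho\sim2\sqrt{2\mu}$ at the optimal $\omega$. The corollary has the same orders in $\mu$, with no structural assumption and no dependence on the dimension. The exceptional set may depend on $\omega$.
\end{remark}

\section{Exactly Solvable Examples}\label{sec:examples}

Our first example shows that the leading constants are sharp. Take the two rows $(\sqrt{1-\alpha^2},\pm\alpha)$ with $0<\alpha^2<1/2$, and alternate between them for an even number $k$ of steps. Then $\vv=\ve_2$, $\lambda=\alpha^2$, $\theta=2\alpha^2$ and $\tau=\alpha^2/(1-\alpha^2)$. The cosine of the angle between the rows of $\mA_c$ is $\chi=(1-c\tau)/(1+c\tau)$, and each change of row multiplies $\norm{\mPi_k}$ by $|\chi|$. RKA changes rows with probability $1/2$, independently at each step. Thus
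\[
D_k(c)=-2(k-1)\log|\chi|,\qquad\grk(c)=-\log\frac{1+\chi^2}2 .
\]

\begin{proposition}
None of the following constants can be lowered: the coefficient $4$ in \eqref{eq:sumrule}, the constant $2$ in Theorem~\ref{thm:two}, and the coefficient $2\pi$ in \eqref{eq:bode}.
\end{proposition}

\begin{IEEEproof}
For $c\le1$, we have $D_k(c)\ge4(k-1)c\tau\ge4(1-1/k)S_k(c)$. Since $\int_\epsilon^1S_k(c)c^{-2}dc$ diverges as $\epsilon\to0$, and $k$ is arbitrary, the first claim follows. Next, $(1+\chi^2)/2\ge|\chi|$ gives $\gamma(c)/\grk(c)\ge2(1-1/k)$ for every $c$. Letting $k\to\infty$ and $\alpha,\epsilon\to0$ proves the second claim. Finally, the integrals of $x^{-2}\log(1+x^2)$ and $x^{-2}\log|1-x^2|$ over $(0,\infty)$ are $\pi$ and $0$. The two sides of \eqref{eq:bode} are therefore $2\pi(k-1)\sqrt\tau$ and $2\pi k\sqrt\tau$.
\end{IEEEproof}

Our second example shows that resonances occur at arbitrarily large condition numbers, and that the logarithm in \eqref{eq:tail} has the correct order.

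\begin{proposition}
For every integer $L\ge2$, there is a full-rank $(L+2)\times3$ matrix with unit-norm rows for which the cyclic ordering has $\lambda\le1/(L+2)$ and $\mPi_{L+2}=\bs 0$. Moreover, with $\mV=\ve_3$ and after any number of complete sweeps,
\[
D_k(c)\ge S_k(1)\log\frac1{200(1-c)}\qquad(1/4\le c<1).
\]
\end{proposition}

\begin{IEEEproof}
The first two rows are $\ve_1$ and $\ve_2$. They map every initial error to a multiple of $\vz_0=\ve_3$. Suppose that $j<L$ further rows have mapped $\vz_0$ to $\vz_j=(\vu,\beta)$, where $\vu\in\R^2$ and
\[
\norm{\vz_j}^2=\beta=1-j/L .
\]
Since $\beta\ge1/L$, we have $\norm{\vu}^2=\beta(1-\beta)\ge(1-\beta)^2/(L-1)$. Thus some unit vector $\bs q\in\R^2$ satisfies $\bs q^T\vu=(1-\beta)/\sqrt{L-1}$. Take the next row to be $\va=(\sqrt{L-1}\,\bs q,1)/\sqrt L$. Then $\va^T\vz_j=\va^T\ve_3=L^{-1/2}$, so the projection lowers both $\norm{\vz_j}^2$ and $\beta$ by $1/L$. By induction, $\vz_L=\bs 0$. Also $\lambda\le\ve_3^T\mM\ve_3=1/(L+2)$.

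Over one sweep, $\sum_i\tau_i=L/(L-1)\le2$. On the disk $|s-1|\le1/2$ we have $\operatorname{Re}s^2>0$. The product of the matrices $\mT_t(s)$ over one sweep is therefore analytic there, and \eqref{eq:T1} bounds its norm by $e^{9/2}$. It vanishes at $s=1$. By the Schwarz lemma, its norm at $s=\sqrt c$ is at most $2e^{9/2}(1-\sqrt c)\le200(1-c)$. After $l$ sweeps, we obtain $D_k(c)\ge2l\log^+\frac1{200(1-c)}$, while $S_k(1)\le2l$.
\end{IEEEproof}

\section{Conclusions}

We proved a speed limit for the Kaczmarz algorithm that covers all nonadaptive orderings and is uniform in the number of iterations. On an ill-conditioned system, an ordering can greatly exceed the Strohmer--Vershynin rate only for an exponentially small set of scalings of the smallest singular value. Averaged over a wide range of scalings, its advantage over independent sampling is asymptotically at most two, and this factor is attained. With over-relaxation, the gain obeys a sharp integral constraint.

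The factor of two is a statement about averages. For a narrow range of scalings we obtain larger constants, which we have not optimized. Rules that inspect the residuals, or that are tuned to the exact perturbed matrix, lie outside our analysis.

\end{document}
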